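# Two-Strategy Games with One Self-renewing and One Externally Supplied Resource Can Have Infinitely Many Stable Limit Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are proved for the number of limit cycles in two-strategy eco-evolutionary systems whose payoffs are affine in the resource levels. Gong and Cao reported two cycles for a self-renewing resource and one for an externally supplied resource, and proposed studying the two resources together. We show that with one resource of each type no finite bound exists. For all ecological parameters in their admissible range and every time-scale ratio, some game has infinitely many stable limit cycles. There is also a fixed game whose number of stable limit cycles tends to infinity as the time scales separate. For a single resource, we show that an open set of games has at least five limit cycles whenever the resource nullcline is analytic, increasing and of negative Schwarzian derivative. This condition excludes the exact logistic and affine laws, but holds for power-law variants of both with exponents arbitrarily close to one.

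## I. Introduction

In an eco-evolutionary game, strategies change a resource and the resource changes the payoffs. Weitz et al. [1] introduced this feedback into replicator dynamics. Tilman et al. [2] gave the resource its own dynamics and observed limit cycles. Gong and Cao [3] compared the two standard laws of consumer-resource theory, self-renewal and external supply. At selected parameters they reported two coexisting cycles for the first law and a single cycle for the second. They left open what happens when both resources are present.

Limit cycles have also been obtained from mutation [4] and nonlinear imitation [5]. In the published work known to us on two strategies and one resource, the largest count is the two of [3]. That count rests on a numerical Lyapunov coefficient, which we revisit in Section V. For a different family, quartic vector fields with an invariant square, Gasull et al. [6] found five cycles, and three in the subfamily arising from two-player games. Piltz et al. [7] constructed fast-slow periodic orbits for a rapidly evolving predator with two prey.

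Our main result concerns one resource of each type. For all admissible ecological parameters, a two-strategy game can have infinitely many stable limit cycles (Theorem 5). The construction uses a basic difference between the types. Harvesting slows the recovery of a self-renewing resource and speeds up the recovery of a supplied one, so their recovery rates differ under at least one strategy. This mismatch produces a fold in an explicit return map. We prove that the map has a homoclinic tangency, and Newhouse's theorem [8], [9] then gives the cycles. We also determine which pairs of resources following the laws of [3] allow this behavior (Corollary 7).

Our second result concerns one resource. If its nullcline has negative Schwarzian derivative, five limit cycles can be obtained by choosing only the four payoff differences (Theorem 6). The configuration is the one Dumortier and Li [10] found in cubic Liénard equations. Our contribution is to realize it for every such resource law, with no further nondegeneracy assumption.

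Section II sets up the models, and Section III collects two tools. Section IV proves the theorems. Section V examines which resource laws they cover, and Section VI concludes.

## II. Problem Setup

### A. Fast-slow eco-evolutionary systems

Let $x$ be the frequency of the first of two strategies, and let $m$ be the vector of resource levels. The payoff matrix $A(m)$ is affine in $m$, as in [1]–[3]. The replicator equation is

$$
\epsilon\dot x=x(1-x)g(x,m),\qquad g=xg_1(m)+(1-x)g_0(m), \tag{1}
$$

where $g_1=A_{11}-A_{21}$ and $g_0=A_{12}-A_{22}$. A *game* is any pair $(g_0,g_1)$ of affine functions. With one resource, a game amounts to the four parameters $a,b,c,d$ of [3]. A *limit cycle* is an isolated periodic orbit.

Throughout, $q>0$ and the harvest efforts satisfy $0<e_1<e_2<1/q$, as in [3]. We write

$$e(x)=e_1x+e_2(1-x),\qquad \sigma=q(e_2-e_1).$$

### B. Different resource dynamics

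The self-renewing and externally supplied laws are

$$f_1(m)=m(1-m/\kappa),\qquad f_2(m)=K-wm,$$

with $\kappa,K,w>0$. Our first system has one resource of each type:

$$
\epsilon\dot x=x(1-x)g,\qquad \dot m_j=f_j(m_j)-qe(x)m_j,\quad j=1,2. \tag{2}
$$

Our second system has one resource, with a general law $f$ and uptake function $u$:

$$
\epsilon\dot x=x(1-x)g,\qquad \dot m=f(m)-qe(x)u(m). \tag{3}
$$

The systems of [3] are the cases $u(m)=m$ and $f\in\{f_1,f_2\}$.

### C. Normalized models

Consider (2). If everyone plays strategy $i$, the resources rest at $\kappa(1-qe_i)$ and $K/(w+qe_i)$. Their linear recovery rates are $1-qe_i$ and $w+qe_i$, which agree for at most one $i$.

Choose a strategy for which the rates differ. In the analysis of (2), let $x$ denote the frequency of this strategy; relabeling preserves the form of (1). Denote its rest point by $M$ and its two rates by $\rho$ and $\lambda\rho$, where $\lambda>1$.

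At $m=M$ and $x=0$, resource $j$ has velocity $k_j=\pm\sigma M_j\neq0$. For $\eta>0$, use the coordinates $\rho(m_j-M_j)/(\eta k_j)$. Call them $p$ for the slower resource and $s$ for the faster one. Put $z=\rho\epsilon\log\frac{x}{1-x}$ and use the time $\rho t$. Then (2) becomes

$$
\dot z=xg_1+(1-x)g_0,\qquad (\dot p,\dot s)=xV_1+(1-x)V_0,\qquad x=\frac1{1+e^{-z/(\rho\epsilon)}}, \tag{4}
$$

where

$$
V_1=(-p,-\lambda s)+O(\eta),\qquad \eta V_0=(1,1)+O(\eta). \tag{5}
$$

The remainders are polynomials in $(p,s,\eta)$. A game is now any pair of affine functions of $(p,s)$.

For (3), put $\psi=(qe_2-f/u)/\sigma$ and $G=g/(\epsilon\sigma)$. In the time $\sigma t$,

$$
\dot x=x(1-x)G(x,m),\qquad \dot m=u(m)\,(x-\psi(m)). \tag{6}
$$

Here $G$ can be any function that is affine in each variable separately. We use the following condition on the nullcline $x=\psi(m)$.

**Condition (S).** There is an interval $[m_-,m_+]\subset(0,\infty)$ on which $f$ and $u$ are analytic, $u>0$, $\psi'>0$, $\psi(m_-)=0$, $\psi(m_+)=1$, and

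$$S\psi:=\frac{\psi'''}{\psi'}-\frac32\Big(\frac{\psi''}{\psi'}\Big)^2<0.$$

The rectangle $[0,1]\times[m_-,m_+]$ corresponds to the unit square of [3].

## III. Preparatory Analysis

Let $\Pi_\alpha$ be a $C^\infty$ family of diffeomorphisms from an open planar set onto their images, with a saddle fixed point. The saddle is *dissipative* if $|\det D\Pi_\alpha|<1$ there.

Parametrize an arc of its unstable manifold regularly by $\xi$. Let $\Delta(\xi,\alpha)$ be the value, along this arc, of a regular defining function of an arc of its stable manifold. The family has a *generic homoclinic tangency* at $\alpha_0$ if, at some $(\xi_0,\alpha_0)$,

$$
\Delta=\Delta_\xi=0,\qquad \Delta_{\xi\xi}\ne0,\qquad \Delta_\alpha\neq0. \tag{7}
$$

By the implicit function theorem, such a tangency persists at a nearby parameter when the family is $C^3$-slightly perturbed near the closure of the homoclinic orbit.

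**Theorem 1** (Newhouse [8], Robinson [9]; see also [11], [12])**.** *Suppose a dissipative saddle has a generic homoclinic tangency at $\alpha_0$. Let $\mathcal U$ be a neighborhood of the closure of the homoclinic orbit. Arbitrarily near $\alpha_0$ there are open intervals in which, for a residual set of $\alpha$, the map $\Pi_\alpha$ has infinitely many hyperbolic attracting periodic orbits in $\mathcal U$.*

For the planar system we need a fact about Abelian integrals. For $0<\mu<1$, let

$$
H=\tfrac12Y^2+U(X),\qquad U=-\tfrac12X^2\big(1-(X-\mu)^2\big),\qquad Q=\beta_0+\beta_1X-X^2 .
$$

The level $H=0$ is a figure eight, with a center inside each lobe. Each level $H=h>0$ is an oval around the figure eight. For any oval of $H$, oriented clockwise, put

$$I=\oint Q(X)\,Y\,dX.$$

This equals the integral of $Q$ over the enclosed region.

**Lemma 2.** *There are $\mu,\beta_0,\beta_1$ with the following properties.*

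1. *At five levels $0<h_1<\dots<h_5$, the signs of $I$ are $-,+,-,+,-$.*
2. *The integral $I$ takes both signs on the ovals inside the right lobe.*
3. *The function $Q$ is negative at both centers.*

Dumortier and Li [10] proved that five is the sharp bound on the total number of zeros of such integrals. The Appendix gives a short direct proof of the sign pattern that we need.

## IV. Bifurcation and Stability Analyses

### A. Analysis of system (2)

#### 1) The return map

We use the games

$$
g_1=p-1,\qquad g_0=p+s-\Gamma(p-s)-\alpha, \tag{8}
$$

where $\Gamma$ will be large and $\alpha$ close to $1$. The constants are chosen in the order $\Gamma$, $\eta$, $\epsilon$.

As $\epsilon\to0$, system (4) formally becomes a *switching system*, with $x=1$ for $z>0$ and $x=0$ for $z<0$. This is the entry-exit description of fast-slow orbits; see [7], [13]. We first compute its return map to $z=0$ in the limit $\eta\to0$.

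Start at $(p,s)$ with $p>1$. In the upper half-space, $z(t)=p(1-e^{-t})-t$. The orbit returns at the time $T>0$ determined by $p=T/(1-e^{-T})$. Define

$$
J(p)=pe^{-T}=p-T,\qquad E(p)=e^{-\lambda T},\qquad D(p)=J(p)-pE(p).
$$

The return point is $(J,sE)$, and $0<J<1$.

In the lower half-space, divide both time and $z$ by $\eta$. The limiting resource velocity is $(1,1)$, along which $g_0$ grows at rate $2$. If $g_0(J,sE)<0$, the orbit therefore returns at

$$(\bar p,\bar s)=(J,sE)-g_0(J,sE)\,(1,1),$$

and $g_0(\bar p,\bar s)=-g_0(J,sE)$.

Replace $s$ by the coordinate $v=p-g_0(p,s)=\alpha+\Gamma p-(\Gamma+1)s$. The full return map $\Pi_\alpha$ is then

$$
\bar p=\alpha+\Gamma D(p)+(v-\alpha)E(p),\qquad \bar v=J(p). \tag{9}
$$

It is a diffeomorphism onto its image, because $J'<0$ and $E>0$. We use it on the set

$$
p>1,\qquad v<p,\qquad \bar p>1. \tag{10}
$$

At the three successive crossings of $z=0$, the pair $(g_1,g_0)$ equals

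$$(p-1,\;p-v),\qquad (J-1,\;J-\bar p),\qquad(\bar p-1,\;\bar p-J).$$

Under (10), the two entries of each pair are nonzero and have the same sign.

**Lemma 3.** *Fix $\Gamma>0$ and a compact set of triples $(p,v,\alpha)$ satisfying (10). Near this set the following hold in $C^3$, including derivatives in $\alpha$.*

1. *The return map $\Pi^{\eta,0}_\alpha$ of the switching system is defined for small $\eta$ and tends to $\Pi_\alpha$ as $\eta\to0$.*
2. *For each small $\eta$, the first return map $\Pi^{\eta,\epsilon}_\alpha$ of (4) to $\{z=0,\dot z>0\}$ is defined for small $\epsilon$ and tends to $\Pi^{\eta,0}_\alpha$ as $\epsilon\to0$.*

*The second convergence also holds, uniformly, for all games sufficiently close to (8).*

*Proof.* The first statement follows from (5) and smooth dependence on parameters, since all crossings are transversal.

For the second, fix $\eta$ and cut the switching orbits at $z=0$ and $z=\pm\zeta$, with $\zeta>0$ small. On $|z|\ge\zeta/2$, the vector field (4) converges with all derivatives to the switching field. The planes $z=\pm\zeta$ are crossed transversally, so the transition maps of the outer pieces converge.

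Near the pieces in $|z|\le\zeta$, the functions $g_0$ and $g_1$ have the same sign. Thus $g$ is bounded away from zero for all $x\in[0,1]$, and we can use $z$ as the independent variable:

$$
\frac{d(p,s)}{dz}=\frac{xV_1+(1-x)V_0}{xg_1+(1-x)g_0}.
$$

The right side is smooth in $x,p,s$ and the coefficients of the game. It depends on $z$ and $\epsilon$ only through $x$, which tends to $\mathbf 1_{z>0}$ in $L^1([-\zeta,\zeta])$. Gronwall's inequality, applied to this equation and successively to its variational equations, gives $C^3$ convergence of the inner transition maps. All estimates are locally uniform in the game. Composing the pieces proves the lemma. ∎

#### 2) Homoclinic tangency

We record three properties of the functions in (9).

**(P1)** Since $p=1+T/2+O(T^2)$, the functions $J,E,D$ extend analytically across $p=1$. There $J(1)=1$, $D(1)=0$ and $D'(1)=2(\lambda-1)>0$.

**(P2)** The function $D$ is positive on $(1,\infty)$ and has a nondegenerate maximum at some $p_c>1$. Indeed,

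$$D=Te^{-T}\,\frac{1-e^{-(\lambda-1)T}}{1-e^{-T}}$$

tends to zero as $T\to0$ and as $T\to\infty$, and

$$
\frac{d^2\log D}{dT^2}=-\frac1{T^2}+\frac1{4\sinh^2(T/2)}-\frac{(\lambda-1)^2}{4\sinh^2((\lambda-1)T/2)}<0 .
$$

**(P3)** For some $\varrho>0$, as $p\to\infty$, the functions

$$\frac{J}{pe^{-p}}-1,\qquad \frac{D}{pe^{-p}}-1,\qquad \frac{E}{pe^{-p}}$$

and their first two derivatives are $O(e^{-\varrho p})$. To see this, note that $Je^{-J}=pe^{-p}$ makes $J$ an analytic function of $pe^{-p}$ near zero, and that $E=e^{-\lambda p}e^{\lambda J}$.

**Lemma 4.** *Let $\lambda>1$. For all sufficiently large $\Gamma$, the family (9) has a dissipative saddle with a generic homoclinic tangency. The closure of the homoclinic orbit satisfies (10).*

*Proof.* Put $L=\log\Gamma$, $\mathcal I=[L-1,2L]$ and $\alpha_1=(p_c-1)/3$. All estimates are for $\Gamma\to\infty$, uniformly in $|\alpha-1|\le\alpha_1$ and $|v|\le2$.

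*Step 1: the saddle.* For $|p-L|\le1$, (P3) turns the first equation of (9) into

$$\bar p/L=e^{-(p-L)}+o(1),$$

with an error small in $C^2$ with respect to $(p,v,\alpha)$. For $\bar p\in\mathcal I$, this equation has a unique solution $p=F(\bar p,v,\alpha)$ in $(L-1,L+1)$. All first and second derivatives of $F$ are $o(1)$. On $\mathcal I$, the function $J$ is also $o(1)$ in $C^2$.

Consequently the orbit equations

$$p_n=F\big(p_{n+1},J(p_{n-1}),\alpha\big)$$

are the fixed-point equations of a contraction on sequences in $\mathcal I$. Its Lipschitz constant in the supremum norm is $o(1)$. We apply this in three ways.

- Constant sequences give a fixed point with first coordinate $p_*=L+o(1)$. Its Jacobian has trace $-L(1+o(1))$ and determinant $-EJ'=o(1)$. It is a dissipative saddle.
- Sequences indexed by $n\le-1$, with $p_0\in\mathcal I$ prescribed, give a curve $v=\phi^u(p,\alpha)$ over $\mathcal I$, where $\phi^u=J(p_{-1})=o(1)$.
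- Sequences indexed by $n\ge0$, with a prescribed $v\in[-2,2]$ in place of $J(p_{-1})$, give a curve $p=\phi^s(v,\alpha)\in(L-1,L+1)$.

In the last two cases, $\limsup|p_n-p_*|\le o(1)\limsup|p_n-p_*|$ as $|n|\to\infty$. The sequences thus converge to $p_*$, and the curves are arcs of the unstable and stable manifolds. By the implicit function theorem in $\ell^\infty$, both $\phi^u$ and $\phi^s$ are smooth, with first and second derivatives $o(1)$.

*Step 2: a stable arc near $p=1$.* A point $(p,v)$ with $p$ near $1$ is mapped to the stable arc exactly when

$$\Gamma D(p)=\phi^s(J(p),\alpha)-\alpha-(v-\alpha)E(p).$$

The right side is $L+O(1)$ and has bounded first and second derivatives. By (P1), the solutions near $p=1$ form a graph

$$p=\phi(v,\alpha),\qquad 1<\phi=1+O(L/\Gamma).$$

The first and second derivatives of $\phi$ are $O(1/\Gamma)$. This graph is another arc of the stable manifold.

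*Step 3: folding the unstable arc.* For $|\xi-p_c|\le\alpha_1$, take the point of the unstable arc given by

$$p_0=L+\log L-\log(\xi-\alpha)\in\mathcal I,\qquad v_0=\phi^u(p_0,\alpha).$$

Let $(p_n,v_n)$ be its iterates. By (9) and (P3),

$$
p_1=\xi+o(1),\quad v_1=o(1),\quad p_2=\Gamma\big(D(\xi)+o(1)\big),\quad v_2=J(\xi)+o(1), \tag{11}
$$

with errors small in $C^2$ with respect to $(\xi,\alpha)$.

Define $\Delta=p_3-\phi(v_3,\alpha)$. Then $\Delta=\alpha-\phi(0,\alpha)+Z$, where

$$
Z=\Gamma D(p_2)+(v_2-\alpha)E(p_2)-\big[\phi(J(p_2),\alpha)-\phi(0,\alpha)\big].
$$

By (11), $p_2$ exceeds a positive constant times $\Gamma$, and its first and second derivatives are $O(\Gamma)$. Hence $Z$ and $Z_\alpha$ are $o(1)$, which gives

$$
\Delta=\alpha-1+o(1),\qquad \Delta_\alpha=1+o(1). \tag{12}
$$

Property (P3) and Taylor's formula for $\phi$ at $v=0$ also give

$$Z=p_2e^{-p_2}\big(\Gamma-\phi_v(0,\alpha)+\chi\big),$$

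where $\chi$, $\chi_\xi$ and $\chi_{\xi\xi}$ are exponentially small in $\Gamma$. Therefore $Z>0$, and

$$-\Gamma^{-1}\log Z=D(\xi)+o(1)$$

in $C^2$ with respect to $\xi$.

By (P2), $Z$ has a unique critical point $\xi_c(\alpha)$ near $p_c$. It is nondegenerate and depends continuously on $\alpha$. By (12), $\Delta(\xi_c(\alpha),\alpha)$ vanishes at some $\alpha_0=1+o(1)$. All conditions in (7) hold there.

Every point of this homoclinic orbit has $p_n>1$. For $n=3$ this follows from $p_3=\phi(v_3,\alpha_0)$. For the other indices it follows from (11) or from $p_n\in\mathcal I$. Hence $v_n=J(p_{n-1})<1$ for all $n$. The orbit and the saddle therefore satisfy (10). ∎

We can now state the main result.

**Theorem 5.** *Let $\kappa,K,w,q>0$ and $0<e_1<e_2<1/q$ be arbitrary.*

1. *For every $\epsilon>0$, there is a game for which system (2) has infinitely many hyperbolic stable limit cycles.*
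2. *There is a game $g^*$, independent of $\epsilon$, with the following property. For every $N$ there are $\epsilon_N>0$ and a neighborhood of $g^*$ such that (2) has at least $N$ hyperbolic stable limit cycles for all games in that neighborhood and all $0<\epsilon<\epsilon_N$.*

*On these cycles $0<x<1$, and each resource stays strictly between its rest levels under the two pure strategies.*

*Proof.* Fix $\Gamma$ as in Lemma 4. Take a compact neighborhood of the closure of the homoclinic orbit, and a small interval around $\alpha_0$, on which (10) holds.

By Lemma 3, we can fix $\eta$ so small that $\Pi^{\eta,0}_\alpha$ still has a dissipative saddle with a generic homoclinic tangency. The same is then true of $\Pi^{\eta,\epsilon_0}_\alpha$ for a small $\epsilon_0>0$. These families are $C^\infty$. Being $C^1$-close to $\Pi_\alpha$, they are diffeomorphisms onto their images on a slightly smaller neighborhood.

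Theorem 1 gives an $\alpha$ for which $\Pi^{\eta,\epsilon_0}_\alpha$ has infinitely many hyperbolic attracting periodic orbits. Since this is a first return map, they correspond to distinct stable limit cycles. System (2) depends only on $g/\epsilon$, so multiplying the game by $\epsilon/\epsilon_0$ proves the first statement.

Next apply Theorem 1 to $\Pi^{\eta,0}_\alpha$, and let $g^*$ be a resulting game. Choose $N$ of its hyperbolic attracting periodic orbits. They persist under $C^1$-small changes of the map. The switching return map depends smoothly on the game, so Lemma 3 proves the second statement.

Finally, $0<x<1$ because $z$ is finite, and $m_j>0$ because $\eta$ is small. At a maximum or minimum of $m_j$ on a cycle, $\dot m_j=0$. That value is therefore the rest level for an effort strictly between $e_1$ and $e_2$. ∎

For the game $g^*$, increasing the separation of time scales is thus enough to exceed any number of coexisting stable oscillations.

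### B. Analysis of system (3)

We look for a triple equilibrium at which the damping has a double zero. Condition (S) turns out to make both degeneracies exact.

**Theorem 6.** *Assume Condition (S) and let $\epsilon>0$. There is a nonempty open set of games for which (3) has at least five limit cycles in $(0,1)\times(m_-,m_+)$. Four are nested around three equilibria, and the fifth surrounds one of these equilibria. At least two of the cycles and two of the equilibria are asymptotically stable.*

*Proof.* *Step 1: a second-order form.* In (6), put $y=x-\psi(m)$ and

$$
P=\psi(1-\psi),\qquad W=\frac{u\psi'}{P},\qquad n(m)=G(\psi(m),m),\qquad \ell(m)=G_x .
$$

Then $G=n+\ell y$. After division of the vector field by $u>0$, the system reads

$$
m'=y,\qquad u\,y'=Pn+\big[P(\ell-W)+(1-2\psi)n\big]y+\big[(1-2\psi)\ell-n\big]y^2-\ell y^3. \tag{13}
$$

*Step 2: the base point.* The positive analytic function $\Phi=W\sqrt{\psi'}$ tends to infinity at $m_\pm$. Let $m_0$ be a minimum point. By analyticity, $m_0$ is an isolated zero of $\Phi'$, and $\Phi'$ changes sign there. At $m_0$ we have $W'/W=-\psi''/(2\psi')$, and so

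$$0\le(\log\Phi)''=\frac{W''}{W}+\frac12S\psi .$$

Condition (S) now gives $W''(m_0)>0$.

*Step 3: the game.* For $m_*$ near $m_0$, let $\psi_j$ and $W_j$ be the Taylor coefficients of $\psi$ and $W$ in $\xi=m-m_*$. Then $W_2>0$, and

$$\nu:=\frac{\psi_2^2-\psi_1\psi_3}{2\psi_1}=-\frac{\psi'(m_*)\,S\psi(m_*)}{12}>0 .$$

Take $\mu,\beta_0,\beta_1$ from Lemma 2. For small $\delta>0$, define

$$
\gamma=\frac{3\nu\mu\delta-\psi_2}{\psi_1},\qquad \Lambda=W_0+W_2\beta_0\delta^2,
$$

$$
G=\Lambda\Big[(1+\gamma\xi)(x-\psi_0)-\big(\psi_1-\nu(1-\mu^2)\delta^2\big)\xi\Big].
$$

This function is affine in each variable, so it comes from a game. Choose $m_*$ to solve

$$
\Lambda\gamma-W_1-W_2\beta_1\delta=0. \tag{14}
$$

At $\delta=0$, the left side is $-W\Phi'/\Phi$ evaluated at $m_*$, which changes sign at $m_0$. By the intermediate value theorem, (14) has solutions $m_*(\delta)\to m_0$.

*Step 4: rescaling.* Put $\xi=\delta X$. Note that $-U'=(1-\mu^2)X+3\mu X^2-2X^3$ and $\psi_3+\gamma\psi_2=-2\nu+O(\delta)$. Taylor expansion gives

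$$
n=-\Lambda\nu\delta^3U'(X)+O(\delta^4),\qquad \ell-W=W_2\delta^2Q(X)+O(\delta^3).
$$

Let $\omega>0$ satisfy $\omega^2=\Lambda\nu P(m_*)/u(m_*)$. Put $y=\omega\delta^2Y$ and multiply time by $\omega\delta$. Then (13) becomes

$$
X'=Y,\qquad Y'=-U'(X)+\delta\big[C_1Q(X)Y+C_2Y^2+C_3(X)\big]+o(\delta), \tag{15}
$$

with the error taken in $C^1$ on compact sets. Here $C_1>0$ is the limit of $P(m_*)W_2/(u(m_*)\omega)$, $C_2$ is a constant, and $C_3$ is a polynomial. Only the convergence $m_*(\delta)\to m_0$ is needed, since the leading term $-U'$ does not depend on $m_*$.

*Step 5: counting cycles.* The ovals of $H$ are symmetric under $Y\mapsto-Y$, so $\oint(C_2Y^2+C_3)\,dX=0$. On any compact family of ovals, the change of $H$ over one turn of (15) is therefore $\delta C_1I+o(\delta)$.

For small $\delta$, this displacement has the signs listed in Lemma 2. It is analytic in the starting level, so each sign change yields an isolated zero. This gives four outer limit cycles and one in the right lobe. Each of $(h_2,h_3)$ and $(h_4,h_5)$ contains a zero at which the displacement passes from positive to negative, and these two cycles are asymptotically stable.

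The three equilibria persist. The two near the centers have positive determinant and trace $\delta C_1Q+o(\delta)<0$, so they are asymptotically stable. All these orbits approach the interior point $(\psi(m_0),m_0)$ as $\delta\to0$. For a fixed small $\delta$, the sign conditions are strict and persist for nearby games. ∎

## V. Robust Dynamic Behaviors

We now ask how the two theorems depend on the resource laws.

### A. System (2)

The construction in Section IV-A uses only the normal form (4), (5). This leads to a classification for the laws of [3].

**Corollary 7.** *In (2), let each resource follow either $f_1$ or $f_2$, with its own positive constants. Some game has infinitely many stable limit cycles if and only if the resources have different types, or both are externally supplied with different decay rates.*

*Proof.* For two supplied resources with different decay rates, the recovery rates differ. Thus (4) and (5) hold with $\lambda>1$, and the proof of Theorem 5 applies unchanged.

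For two supplied resources with the same $w$, the difference $m_1/K_1-m_2/K_2$ decays at the rate $w+qe(x)$. For two self-renewing resources with positive levels, $\kappa_1/m_1-\kappa_2/m_2$ decays at the rate $1-qe(x)>0$. In both cases, every periodic orbit with positive resource levels lies in one invariant plane. The remaining periodic orbits lie in the planes where a self-renewing resource is absent. On each of these planes the vector field is polynomial. A planar polynomial field has finitely many limit cycles, by the theorem of Écalle and Ilyashenko [14], [15]. ∎

The same finiteness theorem shows that neither one-resource system of [3] can have infinitely many limit cycles. Two resources is therefore the minimum for these laws.

### B. System (3)

**Corollary 8.** *Condition (S), and hence the conclusion of Theorem 6, holds in each of the following cases, for all $\kappa,K,w>0$ and $0<e_1<e_2<1/q$.*

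1. *Theta-logistic renewal: $f=m(1-(m/\kappa)^\theta)$ with $\theta>1$, and $u=m$.*
2. *External supply with sublinear decay: $f=K-wm^\theta$ with $0<\theta<1$, and $u=m$.*
3. *Logistic renewal with saturating harvest: $f=f_1$ and $u=m/(1+t_hm)$ with $t_h>0$.*

*Proof.* In the first case, $\sigma\psi=(m/\kappa)^\theta-1+qe_2$ increases from a negative value to infinity, and $S\psi=(1-\theta^2)/(2m^2)<0$.

In the second, put $\zeta=1/m$, so that $\sigma\psi=qe_2+w\zeta^{1-\theta}-K\zeta$. Where $f>0$, its first derivative in $\zeta$ is negative and its third is positive. Its Schwarzian derivative is therefore negative, and the Möbius substitution $\zeta=1/m$ preserves this sign. On the same range, $\psi$ increases in $m$ from $-\infty$ to $qe_2/\sigma>1$.

In the third, $\sigma\psi=qe_2-(1-m/\kappa)(1+t_hm)$ is a convex quadratic with $\psi(0)<0$. Hence $\psi'>0$ wherever $m>0$ and $\psi\ge0$. There $S\psi=-\frac32(\psi''/\psi')^2<0$. ∎

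In [3] the two laws are contrasted as concave and decreasing. The first two cases show that either shape allows five cycles, with $\theta$ arbitrarily close to $1$. At $\theta=1$ the nullcline is a Möbius function, so $S\psi=0$ and Theorem 6 does not apply.

These borderline laws require care. The generalized Hopf point reported in [3] at $(c,\epsilon)\approx(-0.0889,0.1429)$ is $(c,\epsilon)=(-4/45,1/7)$. In the variables of [3], the system there is

$$
x'=x(1-x)\Big(\tfrac7{18}xr+\tfrac1{10}x-\tfrac12r+\tfrac1{10}\Big),\qquad r'=\tfrac1{35}(1+3r)(x-r).
$$

Multiplication by $x^{-5/7}(1-x)^{-16/7}(1+3r)^{-11/3}$ makes this field divergence-free. The equilibrium $(3/7,3/7)$ has positive determinant and is therefore a center. Its second Lyapunov coefficient, evaluated numerically in [3] as about $4.8\times10^{-5}$, is exactly zero. That computation thus does not establish two cycles, and none of our arguments relies on it.

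## VI. Conclusion

One self-renewing and one externally supplied resource allow a two-strategy game to have infinitely many stable limit cycles, for all admissible ecological parameters. A single resource satisfying Condition (S) allows at least five limit cycles.

Both results are existence statements, and the resource oscillations that we construct have small amplitude. The game $g^*$ belongs to the explicit family (8), but its parameter $\alpha$ comes from a residual set, and we obtain no rate at which the number of cycles grows as $\epsilon\to0$. Finding such a rate, and deciding whether five is the maximum for any law in Corollary 8, are natural next problems.

## References

[1] J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff. An oscillating tragedy of the commons in replicator dynamics with game-environment feedback. *Proc. Natl. Acad. Sci. USA*, 113:E7518–E7525, 2016.

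[2] A. R. Tilman, J. B. Plotkin, and E. Akçay. Evolutionary games with environmental feedbacks. *Nature Communications*, 11:915, 2020.

[3] L. Gong and M. Cao. Different environment feedback in fast-slow eco-evolutionary dynamics. arXiv:2105.04659, 2021.

[4] L. Gong, W. Yao, J. Gao, and M. Cao. Limit cycles analysis and control of evolutionary game dynamics with environmental feedback. arXiv:2205.10734, 2022.

[5] Y. Liu, L. Cao, and B. Wu. General non-linear imitation leads to limit cycles in eco-evolutionary dynamics. arXiv:2210.10552, 2022.

[6] A. Gasull, L. F. S. Gouveia, and P. Santana. On the limit cycles of a quartic model for evolutionary stable strategies. arXiv:2410.15354, 2024.

[7] S. H. Piltz, F. Veerman, P. K. Maini, and M. A. Porter. A predator-2 prey fast-slow dynamical system for rapid predator evolution. arXiv:1603.09076, 2016.

[8] S. E. Newhouse. The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms. *Publ. Math. IHÉS*, 50:101–151, 1979.

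[9] C. Robinson. Bifurcation to infinitely many sinks. *Comm. Math. Phys.*, 90:433–459, 1983.

[10] F. Dumortier and C. Li. Perturbation from an elliptic Hamiltonian of degree four. IV. Figure eight-loop. *J. Differential Equations*, 188:512–554, 2003.

[11] J. Palis and F. Takens. *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*. Cambridge University Press, 1993.

[12] S. V. Gonchenko, D. V. Turaev, and L. P. Shilnikov. On the existence of Newhouse domains in a neighborhood of systems with a structurally unstable Poincaré homoclinic curve (the higher-dimensional case). *Russian Acad. Sci. Dokl. Math.*, 47, 1993.

[13] T.-H. Hsu and S. Ruan. Relaxation oscillations and the entry-exit function in multidimensional slow-fast systems. *SIAM J. Math. Anal.*, 53, 2021.

[14] J. Écalle. *Introduction aux fonctions analysables et preuve constructive de la conjecture de Dulac*. Hermann, 1992.

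[15] Yu. S. Ilyashenko. *Finiteness Theorems for Limit Cycles*. American Mathematical Society, 1991.

[16] R. Roussarie. On the number of limit cycles which appear by perturbation of separatrix loop of planar vector fields. *Bol. Soc. Brasil. Mat.*, 17:67–101, 1986.

## Appendix

*Proof of Lemma 2.* We use the classical method of expanding an Abelian integral at a saddle loop [16]. Write $I(h)$ for the integral over the outer oval $H=h>0$. Put $\mu=\sin\vartheta$ with $0<\vartheta<\pi/2$, and define

$$
R=1-(X-\mu)^2,\qquad B_k=\int_{\mu-1}^{\mu+1}X^k\operatorname{sgn}(X)\sqrt R\,dX .
$$

Direct integration gives $B_0=\vartheta+\mu\cos\vartheta$ and $B_1=\mu B_0+\frac23\cos^3\vartheta$. Integrating $\operatorname{sgn}(X)(X^kR^{3/2})'$ for $k=1,2$ gives

$$
4B_2=5\mu B_1+B_0\cos^2\vartheta,\qquad 5B_3=7\mu B_2+2B_1\cos^2\vartheta .
$$

All four numbers are positive, and

$$
\frac{2\mu}5\le\frac{B_3}{B_2}-\mu\le\frac{2\mu}5+\frac{8\cos^2\vartheta}{25\mu}. \tag{16}
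$$

The figure eight is $Y=\pm|X|\sqrt R$, so $I(0)=2(\beta_0B_1+\beta_1B_2-B_3)$. Start with $\beta_0=0$ and $\beta_1=B_3/B_2$, which makes $I(0)=0$.

*Expansion at the figure eight.* We have $I'(h)=\oint Q\,dX/Y$. Near the saddle, use $\xi=X\sqrt R$, so that $U=-\xi^2/2$ and

$$X=\frac{\xi}{\cos\vartheta}-\frac{\mu\xi^2}{\cos^4\vartheta}+O(\xi^3).$$

The even part of $Q\,dX/d\xi$ is $-C\xi^2+O(\xi^4)$, where

$$C=\frac{3\beta_1\mu}{\cos^5\vartheta}+\frac1{\cos^3\vartheta}>0.$$

The odd part contributes nothing on a small symmetric interval $|\xi|\le\xi_0$. On that interval,

$$\int_{-\xi_0}^{\xi_0}\frac{\xi^2\,d\xi}{\sqrt{\xi^2+2h}}=\xi_0^2+h\log h+O(h).$$

The $O(\xi^4)$ term and the rest of the oval contribute Lipschitz functions of $h$. Hence

$$
I'(h)=I'(0)+2Ch\log(1/h)+O(h), \tag{17}
$$

where

$$
I'(0)=2\int_{\mu-1}^{\mu+1}\frac{(\beta_1-X)\operatorname{sgn}X}{\sqrt R}\,dX=4\vartheta\Big(\beta_1-\mu-\frac{\cos\vartheta}{\vartheta}\Big).
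$$

*Choice of $\vartheta$.* At $\vartheta=\pi/3$, (16) gives $\beta_1-\mu<0.44<3/(2\pi)$, so $I'(0)<0$. As $\vartheta\to\pi/2$, it gives $\beta_1-\mu\to2/5$, so $I'(0)>0$. Let $\vartheta_*$ be the first zero of $I'(0)$ after $\pi/3$.

At $\vartheta_*$, (17) gives $I(h_4)>0$ for some small $h_4$. As $h\to\infty$, the integral of $X^2$ over $\{H\le h\}$ has order $h^{5/4}$, while that of $|X|$ is $O(h)$. Thus $I(h_5)<0$ for some $h_5>h_4$.

*The lobes.* At $\vartheta_*$, the function $Q=X(\beta_1-X)$ is negative inside the left lobe. Since $I(0)=0$, its integral over the right lobe is positive. The right center lies at

$$
X_c=\frac{3\mu+\sqrt{8+\mu^2}}4\ge\mu+\frac12>\mu+\frac{\cos\vartheta_*}{\vartheta_*}=\beta_1 .
$$

Hence $Q(X_c)<0$. So $I$ is negative on small right ovals and positive on right ovals near the loop. This gives properties 2 and 3.

*Three more sign changes.* We make three successive perturbations, each small enough to preserve all signs already obtained.

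1. Decrease $\vartheta$, keeping $\beta_0=0$ and $\beta_1=B_3/B_2$. Then $I(0)=0$ and $I'(0)<0$, so $I(h_3)<0$ for some $0<h_3<h_4$.
2. Make $\beta_0$ positive and adjust $\beta_1$ to keep $I(0)=0$. The derivative $I'(h)$ now contains $\beta_0$ times the period of the oval. This term tends to $+\infty$ as $h\to0$, while the others stay bounded. So $I(h_2)>0$ for some $0<h_2<h_3$.
3. Decrease $\beta_1$. Then $I(0)<0$, so $I(h_1)<0$ for some $0<h_1<h_2$.

This gives property 1. ∎
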